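# A Single Convex Polynomial Cut Can Outperform All Small Semidefinite Relaxations of a 0–1 Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct 0–1 linear programs, each with a fixed feasible set and a family of nonnegative objectives, for which one polynomial cut is far stronger than every small semidefinite relaxation. For every $\eta>0$ there are programs in $N$ variables for which a cut of degree five, convex on the unit cube, brings the linear programming bound down to $\eta$ for all objectives in the family. A semidefinite relaxation that does not depend on the objective needs size $\exp(\Omega_\eta(N/\log^2N))$ to bring all these bounds down to $1/2$. If its degree may depend on $\eta$, the cut can be made convex on all of $\mathbb R^N$. A cut of degree 16, convex on the cube, achieves $\eta=N^{-\gamma}$ against relaxations of size below $\exp(N^\gamma)$, for an absolute constant $\gamma>0$. No such separation exists in degree three, and degree four is left open. The constructions are probabilistic.

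**AMS Subject Classification:** 90C09, 90C22, 90C23, 90C25

**Key words:** Integer programming, Convex polynomial, Cutting plane, Semidefinite programming, Extended formulation

## 1. Introduction

Our subject is the 0–1 program

$$\left.\begin{array}{ll}\text{maximize}& c\bullet x\\ \text{subject to}& Mx=b,\quad x\in\{0,1\}^N.\end{array}\right\}\tag{1}$$

Its feasible set $X$ is fixed, while $c$ ranges over a family of objectives. Let $P=\{x\in[0,1]^N\mid Mx=b\}$. A *convex polynomial cut* is an inequality $g(x)\le0$ that holds on $X$, where $g$ is a polynomial that is convex on $[0,1]^N$.

Stubbs and Mehrotra [21] gave procedures for generating convex polynomial cuts. They hoped that such cuts would bring the strength of lifted semidefinite relaxations into the original space. They found no practical example in which the cuts helped, and left their value undecided. We ask how much strength a convex polynomial cut can carry, and in particular whether semidefinite programming is its limit.

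Known results suggest that it might be. A convex quadratic inequality can be approximated by a small linear program [4]. An sos-convex inequality of fixed degree has a semidefinite representation of polynomial size [12, 14]. Some convex polynomials are not sos-convex [2, 5], but this excludes only one particular representation. Computational hardness gives no obstruction, because convex polynomials can be approximately minimized over polyhedra in polynomial time [20].

Lower bounds for arbitrary semidefinite relaxations began with Lee, Raghavendra and Steurer [15]. Kothari and Lin [13] obtained nearly exponential bounds for approximating constraint satisfaction problems. Pelleriti and Pokutta [18] obtained exponential bounds, and also treated some tractable matroid problems. We know of no published superpolynomial lower bound for a set given by convex polynomial inequalities of fixed degree in a description of polynomial size.

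We show that semidefinite programming can fail to approximate such a set even within a polynomial factor. We give two families of programs (1). In both, all objectives take values in $[0,1]$ on $P$, and a single cut is added to $P$.

| Degree of the cut | Convex on | Bound with the cut | Semidefinite size needed for the bound $1/2$ |
|---|---|---|---|
| 5 | $[0,1]^N$ | any fixed $\eta>0$ | $\exp(\Omega_\eta(N/\log^2N))$ |
| depends only on $\eta$ | $\mathbb R^N$ | any fixed $\eta>0$ | $\exp(\Omega_\eta(N/\log^2N))$ |
| 16 | $[0,1]^N$ | $N^{-\gamma}$ | $\exp(N^{\gamma})$ |

Each row holds for infinitely many $N$. The cut and the relaxation must each serve all objectives of the family. Otherwise the relaxation is arbitrary, and it may be designed with knowledge of the cut. Since $\operatorname{conv}X$ has a linear formulation of size at most $2^N$, the exponent in the first two rows is optimal up to the logarithmic factor. The last row is the analogue, one level higher, of the separation of semidefinite from linear programming by Braun et al. [6].

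Section 2 gives the background and identifies cuts that semidefinite constraints can replace. Section 3 proves a lower bound for objectives that are shifts of one function. Section 4 defines our programs and the form of the cut. Section 5 proves the first two rows of the table, and Section 6 proves the third.

### 1.1. NOTATION

We write $\bullet$ for the inner product of vectors or matrices, and $|\cdot|$ for the Euclidean or Frobenius norm. Averages over $i=1,\dots,n$ and $j=1,\dots,m$ are written $\mathbb E_i$ and $\mathbb E_j$. Primes denote derivatives along a direction that is fixed in the context. The $d$th elementary symmetric polynomial is $e_d$. Logarithms are binary.

We identify $\mathbb F_2^\ell$ with $\{\pm1\}^\ell$ and regard functions on it as multilinear polynomials [17]. We put $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ under the uniform measure. The part of $F$ of degree above $D$ is $F^{>D}$, and $\partial_S$ is the partial derivative in the variables of $S$. The operator $T_t$ multiplies the part of degree $k$ by $e^{-tk}$. For $t>0$, it averages over independent bit flips of probability $(1-e^{-t})/2$.

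## 2. Semidefinite relaxations and convex cuts

### 2.1. BACKGROUND

A set has a *semidefinite representation of size $r$* if it is a projection of a set defined by linear equations and one linear matrix inequality of order $r$. If the set contains $X$, we call it a *semidefinite relaxation* of size $r$. We use the factorization theorem [7, 10] together with the normalization in [9, Corollary 6.8].

LEMMA 2.1. *Let $l_v$ be finitely many affine functions that are at most $1$ on $X$ and nonnegative on a semidefinite relaxation of size $r$. Then there are matrices of order $r+1$ with*

$$l_v(x)=A(x)\bullet B(v),\qquad 0\preceq A(x)\preceq I,\qquad 0\preceq B(v)\preceq(r+1)I\qquad(x\in X).$$

### 2.2. MOTIVATION: CUTS THAT SEMIDEFINITE CONSTRAINTS CAN REPLACE

The next proposition shows where a separation cannot be found. Its proof is the moment argument of [12, 14]. Part (a) is close to the treatment of cubics by Ahmadi and Zhang [3]. The hypothesis of part (b) is the convexity condition of [21, Proposition 4.1].

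PROPOSITION 2.2. *Let $g$ be a polynomial of degree $d\ge2$ with Hessian $H$. The set $\{x\in P\mid g(x)\le0\}$ has a semidefinite representation*

*(a) of size $O(N)$, if $d\le3$ and $g$ is convex on $[0,1]^N$;*

*(b) of size $N^{O(d)}$, if every coefficient matrix of $H$ is positive semidefinite.*

*Proof.* Introduce as a variable a linear functional $\mathcal L$ on polynomials of degree at most $d$ in $y\in\mathbb R^N$. Require $\mathcal L(1)=1$, $\mathcal L(y)=x\in P$ and $\mathcal L(g)\le0$. Also require the following quadratic forms in $(\alpha,p)\in\mathbb R^{1+N}$ to be positive semidefinite:

- in case (a), $\mathcal L[(\alpha+p\bullet y)^2]$ and $\mathcal L[(\alpha y-p)^TH(y)(\alpha y-p)]$;
- in case (b), $\mathcal L[y^\kappa(\alpha+p\bullet y)^2]$ for all monomials $y^\kappa$ of degree at most $d-2$.

Evaluation at any point of the set meets these requirements. For the converse, apply $\mathcal L$ to

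$$g(y)-g(x)-\nabla g(x)\bullet(y-x)=\int_0^1(1-s)\,(y-x)^TH\big((1-s)x+sy\big)(y-x)\,ds .$$

In case (a), the right side is $(y-x)^T[H(x)/3+H(y)/6](y-x)$. In case (b), it is a sum of monomials $y^\kappa$ times squares of affine functions, because $x\ge0$. In both cases $g(x)\le\mathcal L(g)\le0$. □

## 3. A lower bound for shifted objectives

The rank bound of [13] embeds an instance in all subsets of a larger set of variables. Our cut needs the constraint structure to stay fixed, so we need a bound for the matrix $f(y+v)$. We derive it from the following factorization lemma.

LEMMA 3.1 (Kothari and Lin [13, Lemma 3.3]). *There is an absolute constant $\kappa$ with the following property. Let $A$ map $\mathbb F_2^\ell$ to matrices of order $r$ with $0\preceq A\preceq I$, let $t>0$, and let $p\ge2$ be an integer. Then $T_tA=UU^T$ for a function $U$, with values in rectangular matrices, whose Fourier coefficients satisfy*

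$$\sum_S|S|^p\,|\widehat U(S)|^2\le r\,(\kappa p\log^2p/t)^p .$$

This controls $U$ in $L_2$, whereas we need control in $L_4$. Estimates like the next one are known from work on complex noise operators [16]. We include a proof.

LEMMA 3.2. *Let $0<t\le1$ and let $G$ be a matrix-valued function on $\mathbb F_2^\ell$. For every positive integer $D$ there is a function $V$ of degree at most $D$ with*

$$\|T_tG-V\|_4\le(3/t)\,e^{-t^2D/4}\,\|G\|_4 .$$

*Proof.* For complex $\alpha,\beta$ and a uniform sign $y$,

$$\mathbb E|\alpha+\beta y|^4=|\alpha|^4+|\beta|^4+2|\alpha|^2|\beta|^2(2+\cos2\varphi),\qquad\varphi=\arg(\bar\alpha\beta).$$

The function $\ln(2+\cos2\varphi)$ is 2-Lipschitz. Hence replacing $\beta$ by $e^{-\zeta}\beta$ does not increase this expression when $|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta$. Treating one coordinate at a time, we see that $T_\zeta$ is a contraction of scalar $L_4$ for such $\zeta$. For $\operatorname{Re}\zeta=2$, hypercontractivity [17] gives

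$$\|T_\zeta f^{>D}\|_4\le\|T_{\zeta-1}f^{>D}\|_2\le e^{-D}\|f\|_4 .$$

Cauchy's formula on the triangle with vertices $0$ and $2\pm2\mathrm i$ gives

$$T_t=\frac1{2\pi\mathrm i}\oint T_\zeta\,e^{D(\zeta^2-t^2)/4}\,\frac{d\zeta}{\zeta-t}.$$

Let $\Pi$ be the contribution of the vertical side, truncated to degree $D$. It is a real operator by symmetry. The factor $|e^{D\zeta^2/4}|$ equals $1$ on the slanted sides and is at most $e^D$ on the vertical side. The contour has length less than $10$, and $|\zeta-t|\ge t/\sqrt2$ on it. Therefore $T_t-\Pi$ has norm at most $(3/t)e^{-t^2D/4}$ on scalar $L_4$.

Apply this bound to $Y\bullet G$ for a standard Gaussian matrix $Y$, and average fourth powers over $Y$. The claim follows with $V=\Pi G$. □

PROPOSITION 3.3. *There is an absolute constant $C_0\ge1$ with the following property. Let $0<t\le1$, and let $p\ge2$ and $D\ge C_0t^{-3}p\log^2p$ be integers. Let $\mathcal L$ be a linear functional on functions on $\mathbb F_2^\ell$, with $\mathcal L(1)=1$ and $\mathcal L(q^2)\ge0$ whenever $\deg q\le D$. Suppose that $\deg f\le D$, that $\mathcal L(T_{3t}f)\le-1/4$, and that*

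$$f(y+v)=A(y)\bullet B(v)$$

*for matrices of order $r$ with $0\preceq A\preceq I$ and $0\preceq B\preceq rI$. Then $r\ge e^{p/5}/4$.*

*Proof.* Take $U$ from Lemma 3.1 and put $D_0=\lceil e\kappa p\log^2p/t\rceil$. Then $\|U^{>D_0}\|_2^2\le re^{-p}$.

Let $\tilde y$ be a noisy copy of a sign vector $y$, with $\mathbb E\tilde y=e^{-s}y$. The products $\prod_{i\in S}(\tilde y_i-e^{-s}y_i)/\sqrt{1-e^{-2s}}$ form an orthonormal basis for functions of $\tilde y$. Parseval's identity in this basis reads

$$T_s(UU^T)=\sum_S(1-e^{-2s})^{|S|}\,(T_s\partial_SU)(T_s\partial_SU)^T. \tag{2}$$

Let $G$ be the horizontal concatenation of the matrices $(1-e^{-4t})^{|S|/2}T_t\partial_SU$ with $|S|\le D_0$. Taking $s=2t$ in (2) gives

$$T_{3t}A=(T_tG)(T_tG)^T+R,\qquad 0\preceq R\preceq I,$$

where $R$ collects the terms with $|S|>D_0$. These terms involve only $U^{>D_0}$. Applying (2) to that function gives $\|R\|_2^2\le\mathbb E\operatorname{tr}R\le re^{-p}$.

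Taking $s=t$ in (2) gives $GG^T\preceq2^{D_0}I$. If $C_0$ is large enough, Lemma 3.2 therefore supplies $V$ of degree at most $D$ with $\|T_tG-V\|_4\le\sqrt r\,e^{-p}$. Since $\|T_tG\|_4\le\sqrt r$, the error $W=T_{3t}A-VV^T$ satisfies

$$\|W\|_2\le\sqrt r\,e^{-p/2}+3re^{-p}\le4re^{-p/2}.$$

Now write

$$T_{3t}f(z)=\mathbb E_v\,|B(v)^{1/2}V(v+z)|^2+\mathbb E_v\,W(v+z)\bullet B(v).$$

The first term is a sum of squares of polynomials of degree at most $D$, so $\mathcal L$ is nonnegative on it. The second term has degree at most $2D$, since the other two terms do. Its Fourier coefficients are $\widehat W(S)\bullet\widehat B(S)$, and their absolute values sum to at most $\|W\|_2\|B\|_2\le4r^{5/2}e^{-p/2}$. By Cauchy–Schwarz, $|\mathcal L|\le1$ on monomials of degree at most $2D$. Hence $1/4\le4r^{5/2}e^{-p/2}$, which gives the claim. □

## 4. The programs and the form of the cut

### 4.1. THE PROGRAMS

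Let $F$ be a field whose order $h$ is a power of two. Let $\mathcal R\subseteq F^K$ be a Reed–Solomon code of dimension $k<K\le h$. Any $k$ coordinates of a uniform codeword are independent and uniform, and they determine the codeword. Nonzero words of the dual code have weight at least $k+1$.

Let $\Sigma$ be a finite vector space over $\mathbb F_2$, and let $\iota:F\to\Sigma$ be a map, applied to tuples coordinatewise. For $j=1,\dots,m$, choose a shift $\beta_j\in F^K$ and a *scope* $C_j$, which is a $K$-tuple of distinct indices from $\{1,\dots,n\}$. Put

$$Z_j=\iota(\beta_j+\mathcal R)\subseteq\Sigma^K .$$

When $j$ is fixed, we index the coordinates of $F^K$ and $\Sigma^K$ by $i\in C_j$.

The vector $x$ consists of variables $u_i(\sigma)$ for $\sigma\in\Sigma$ and $w_j(a)$ for $a\in\Sigma^K$. Thus $N=n|\Sigma|+m|\Sigma|^K$. The equations of (1) are

$$\sum_\sigma u_i(\sigma)=1,\qquad\sum_{a:\,a_i=\sigma}w_j(a)=u_i(\sigma)\quad(i\in C_j). \tag{3}$$

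The points of $X$ correspond to assignments $y\in\Sigma^n$, with $u_i$ and $w_j$ the unit vectors at $y_i$ and $y_{C_j}$. For each $v\in\Sigma^n$ we have the objective

$$c_v\bullet x=\mathbb E_j\sum_{a\in v_{C_j}+Z_j}w_j(a).$$

At the assignment $y$ it equals $\operatorname{sat}(y+v)$, where $\operatorname{sat}(z)$ is the fraction of $j$ with $z_{C_j}\in Z_j$.

### 4.2. THEIR SEMIDEFINITE RELAXATIONS

Call the scopes *$D$-expanding* if, for $1\le l\le24D$, any $l$ of them cover more than $(K-k/2-3/8)\,l$ indices.

We shall choose the scopes at random. Suppose that, when the entries of $l$ given scopes are revealed in turn, each repeats an earlier entry with conditional probability at most $2Kl/n\le1$. Then expansion fails with probability at most

$$\sum_{l=1}^{24D}\Big[\frac{3m}{l}\,2^K\Big(\frac{2Kl}n\Big)^{k/2+3/8}\Big]^l. \tag{4}$$

THEOREM 4.1. *Let the scopes be $D$-expanding, let $t=1/(6K\log|\Sigma|)$, and let $p\ge2$ be an integer with $D\ge C_0t^{-3}p\log^2p$. Every semidefinite relaxation on which $c_v\bullet x\le1/2$ for all $v$ has size at least $e^{p/5}/4-1$.*

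*Proof.* We build the functional of Grigoriev [11] and Schoenebeck [19], in the version for codes due to Tulsiani [22].

Let $W_j\subseteq F^n$ be the dual code placed on $C_j$. Consider a sum of nonzero words from $l$ of the spaces $W_j$, where $1\le l\le24D$. Their supports have total size at least $(k+1)l$, and they contain fewer than $(k/2+3/8)l$ repetitions. More than $l/4$ indices are therefore covered exactly once. So the sum has weight greater than $l/4$.

Call $\alpha\in F^n$ *derivable* if $\alpha=\sum_j\alpha_j$ with $\alpha_j\in W_j$ and at most $8D$ nonzero terms. The weight bound makes this representation unique. Let $\chi_\alpha(\lambda)=(-1)^{\operatorname{Tr}(\alpha\bullet\lambda)}$, and define

$$\mathcal L_0(\chi_\alpha)=\prod_j\chi_{\alpha_j}(\beta_j)\quad\text{if $\alpha$ is derivable},\qquad \mathcal L_0(\chi_\alpha)=0\quad\text{otherwise}.$$

Suppose that $\alpha$ and $\tilde\alpha$ are derivable and that their sum has weight at most $2D$. The weight bound shows that the sum is derivable, and that $\mathcal L_0(\chi_{\alpha+\tilde\alpha})=\mathcal L_0(\chi_\alpha)\mathcal L_0(\chi_{\tilde\alpha})$. Hence having a derivable sum is an equivalence relation on vectors of weight at most $D$. The matrix $\mathcal L_0(\chi_{\alpha+\tilde\alpha})$ on these vectors is block diagonal, and each block is the outer product of a sign vector with itself.

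It follows that $\mathcal L_0(q^2)\ge0$ whenever $q$ is a sum of functions of at most $D$ coordinates each. Expanding in characters also shows that $\mathcal L_0$ equals $1$ on the indicator of $\lambda_{C_j}\in\beta_j+\mathcal R$.

For a function $q$ on $\Sigma^n$, put $\mathcal L(q)=\mathcal L_0(q\circ\iota)$. With probability at least $3/4$, the noise $T_{3t}$ flips none of the $K\log|\Sigma|$ bits of a scope. Also, $\mathcal L_0$ is nonnegative on nonnegative functions of $K$ coordinates. Thus $\mathcal L(T_{3t}\operatorname{sat})\ge3/4$.

The function $f=1/2-\operatorname{sat}$ has degree at most $K\log|\Sigma|\le D$. Lemma 2.1 and Proposition 3.3 now give the result. □

### 4.3. THE FORM OF THE CUT

Both of our cuts come from a polynomial

$$g_0(x)=\mathbb E_j\,\phi_j+\varepsilon\,\mathbb E_j|w_j|^2+\varepsilon\,\mathbb E_i\,\pi(u_i), \tag{5}$$

where

$$\phi_j=\sum_{s\in\Sigma^K}e_d\big(w_j(a):a\in s+Z_j\big)+\sum_a w_j(a)^2\,\Psi_{j,a}(u).$$

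The polynomials $\pi$ and $\Psi_{j,a}$ will be nonnegative on $P$.

The first sum in $\phi_j$ vanishes on $X$. It is large when $w_j$ is spread over a translate of $Z_j$, but it is not convex. The second sum repairs its negative curvature in $w_j$. The repair creates negative curvature in $u$, which is significant for only a few $j$. Since each $u_i$ belongs to many scopes, the small last term of (5) can absorb it.

We always differentiate in a direction with components $\xi_i$ for $u_i$ and $\omega_j$ for $w_j$. For a nonnegative vector $w$, and with $w^{-a}$ denoting $w$ without its entry $a$,

$$e_d(w)''=\sum_{|R|=d-2}\ \prod_{a\in R}w(a)\Big[\Big(\sum_{a\notin R}\omega(a)\Big)^2-\sum_{a\notin R}\omega(a)^2\Big]\ \ge\ -\sum_a\omega(a)^2\,e_{d-2}(w^{-a}). \tag{6}$$

To make "a few $j$" precise, we use the notion of list recovery from coding theory. Given lists $\Lambda_1,\dots,\Lambda_n\subseteq F$, say that $j$ is *$\tau$-hit* if some $\lambda\in\beta_j+\mathcal R$ has $\lambda_i\in\Lambda_i$ for at least $\tau$ indices $i\in C_j$. For lists of size at most $L$ and a uniform shift $\beta_j$, this has probability at most

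$$h^k\binom K\tau(L/h)^\tau. \tag{7}$$

We also use Chernoff's bound in this form: a sum of independent indicators with mean at most $R/6$ exceeds $R$ with probability at most $2^{-R}$.

LEMMA 4.2. *Let $x\in P$, $v\in\Sigma^n$ and $\theta>0$. Suppose that at most $\theta m$ indices $j$ have some $a\in v_{C_j}+Z_j$ with $w_j(a)\ge\theta$. Then*

$$c_v\bullet x\le d\theta+\big(d!\,g_0(x)\big)^{1/d}.$$

*Proof.* Let $\mu_j\le1$ be the mass of $w_j$ on $v_{C_j}+Z_j$. For each of the remaining $j$, choosing $d$ distinct elements in turn gives $d!\,\phi_j\ge(\mu_j-(d-1)\theta)_+^d$. Average over $j$ and use Jensen's inequality. □

LEMMA 4.3. *If $\nabla^2g_0$ is positive definite at every point of $P$, there is a quartic $q$, vanishing on $P$, such that $g_0+q$ is convex on $[0,1]^N$.*

*Proof.* Put $\varrho=|Mx-b|^2$ and $q_0=\varrho\,(8N+|x|^2)$. On the cube, in a direction $y$,

$$q_0''=2|My|^2(8N+|x|^2)+8\big((Mx-b)\bullet My\big)(x\bullet y)+2\varrho|y|^2\ \ge\ \varrho|y|^2 .$$

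The Hessian of $g_0$ is positive definite on an open neighborhood of $P$. On the rest of the cube, $\varrho$ is bounded away from zero. A large multiple of $q_0$ therefore works. □

## 5. A convex cut of degree five

Let $h$ be a sufficiently large fixed power of four. Set

$$k=2,\qquad K=h,\qquad|\Sigma|=h/2,\qquad m=h^3n,\qquad\theta=h^{-1/4},\qquad\tau=\lceil\theta h/2\rceil .$$

In coordinates over $\mathbb F_2$, the form $\lambda_1\lambda_2+\lambda_3\lambda_4+\cdots$ has $(h+\sqrt h)/2$ zeros in $F$. For each $\delta\ne0$, exactly $h/4$ of them leave the zero set when $\delta$ is added. Delete zeros until a set $O$ of size $h/2+1$ remains. Then

$$|\{\lambda\in O\mid\lambda+\delta\notin O\}|\ge h/5\qquad(\delta\ne0).$$

Let $\iota$ map $O$ to $0$, and map $F\setminus O$ bijectively onto $\Sigma\setminus\{0\}$.

LEMMA 5.1. *For all large $n$ there are scopes and shifts with the following properties.*

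1. *Each index lies in exactly $h^4$ scopes, and the scopes are $D$-expanding with $D=\Omega_h(n)$.*
2. *For all $\nu\in\mathbb R^n$, $\ \mathbb E_j\big(\frac1h\sum_{i\in C_j}\nu_i-\mathbb E_i\nu_i\big)^2\le\frac4h\,\mathbb E_i\nu_i^2$.*
3. *For all $j$ and all distinct $\lambda,\tilde\lambda\in\beta_j+\mathcal R$, at least $h/8$ indices $i$ have $\iota(\tilde\lambda_i)=0\ne\iota(\lambda_i)$.*
4. *For all lists of size at most $4/\theta^2$, at most $m/h$ indices $j$ are $\tau$-hit.*

*Proof.* Take the scopes from a uniformly random bipartite graph with degrees $h^4$ and $h$. By the theorem of Brito, Dumitriu and Harris [8], its second eigenvalue is at most $\sqrt{h^4-1}+\sqrt{h-1}+o(1)\le2h^2$ with high probability. This gives property 2.

The configuration model satisfies the assumption behind (4), and it yields a simple graph with probability bounded away from zero. The bracket in (4) is $O_h((l/n)^{3/8})$. The sum is therefore $o(1)$ when $D$ is a small multiple of $n$. This gives property 1.

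Two distinct codewords differ in at least $h-1$ coordinates. For a uniform shift, each of these coordinates has the pattern in property 3 independently, with probability at least $1/5$. So a uniform shift violates property 3 with probability at most $h^4e^{-\Omega(h)}\le1/2$. Choose the shifts independently and uniformly among those that satisfy it.

By (7), a given $j$ is then $\tau$-hit by given lists with probability at most $2h^2(12\sqrt h/\tau)^\tau\le1/(6h)$. There are at most $2^{hn}$ systems of lists. Thus property 4 fails with probability at most $2^{hn-m/h}<1$. □

Property 3 implies that $\iota$ is injective on $\beta_j+\mathcal R$, and that each $z\in Z_j$ has at least $h/8$ nonzero coordinates. For fixed $j$, $a\in\Sigma^K$ and $z\in Z_j$, define the linear form

$$f_{a,z}(u)=\frac1h\sum_{i\in C_j:\ z_i\ne0}u_i(a_i+z_i).$$

In (5), take

$$d=5,\qquad\Psi_{j,a}=100\sum_{z\in Z_j}f_{a,z}(u)^3,\qquad\pi(u_i)=|u_i|^2+(\mathbf 1\bullet u_i)^2,\qquad\varepsilon=12000\,\theta .$$

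Then $g_0$ has degree five. At a point of $X$, the equality $w_j(a)=1$ implies $f_{a,z}(u)=0$. Hence $g_0=3\varepsilon$ on $X$.

LEMMA 5.2. *The Hessian of $g_0$ is positive definite at every point of $P$.*

*Proof.* Fix $x\in P$ and an arbitrary direction. Put

$$\nu_i=\big(|\xi_i|^2+(\mathbf1\bullet\xi_i)^2\big)^{1/2},\qquad A_j=\frac1h\sum_{i\in C_j}\nu_i,\qquad B_j=\frac1h\sum_{i\in C_j}\nu_i^2 .$$

We first fix $j$, and omit it from $w$ and $\omega$. Let $s=a+z$ with $z\in Z_j$. Every other element of $s+Z_j$ agrees with $s$ in at least $h/8$ coordinates where $z_i\ne0$. By (3),

$$\sum_{\tilde a\in s+Z_j,\ \tilde a\ne a}w(\tilde a)\le8f_{a,z}(u).$$

Since $8^3/6<100$, inequality (6) shows that the first sum in $\phi_j$ has second derivative at least $-100\sum_{a,z}\omega(a)^2f_{a,z}(u)^3$.

For a scalar variable $w$ and a linear form $f\ge0$, we have

$$(w^2f^3)''=2\omega^2f^3+12w\omega f^2f'+6w^2f(f')^2\ \ge\ \omega^2f^3-30\,w^2f(f')^2 .$$

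Adding these estimates gives

$$\phi_j''\ge-3000\,\mathcal N_j,\qquad\text{where}\quad\mathcal N_j=\sum_aw(a)^2\sum_{z\in Z_j}f_{a,z}(u)f_{a,z}(\xi)^2\ge0. \tag{8}$$

Next we bound $\mathcal N_j$. For fixed $a$ and uniform $z\in Z_j$, the $h$ random variables $\xi_i(a_i+z_i)\,1[z_i\ne0]$ are pairwise independent. The $i$th has mean $(\mathbf1\bullet\xi_i-\xi_i(a_i))/h$ and second moment at most $\nu_i^2/h$. Since $|Z_j|=h^2$,

$$\sum_zf_{a,z}(\xi)^2\le2A_j^2+B_j\le3B_j. \tag{9}$$

Applying (9) to $u$ in place of $\xi$ gives $\sum_zf_{a,z}(u)^2\le6$. Also $|f_{a,z}(\xi)|\le A_j$. By Cauchy–Schwarz, for every $j$,

$$\mathcal N_j\le A_j\sqrt{18B_j}. \tag{10}$$

For most $j$ there is a better bound. Put

$$L_i=\{\sigma\mid u_i(\sigma)\ge\theta/2\},\qquad\Lambda_i=\iota^{-1}\big((L_i+L_i)\setminus\{0\}\big).$$

These lists have size at most $4/\theta^2$. Let $J$ be the set of $\tau$-hit indices, so that $|J|\le m/h$.

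Suppose that $w(a)\ge\theta$ and $f_{a,z}(u)\ge\theta$. Then $a_i\in L_i$ for all $i\in C_j$. Moreover, at least $\theta h/2$ indices have $z_i\ne0$ and $a_i+z_i\in L_i$. Hence $j\in J$. For $j\notin J$ we therefore have $w(a)f_{a,z}(u)\le\theta$ for all $a$ and $z$, and (9) gives $\mathcal N_j\le3\theta B_j$.

Regularity gives $\mathbb E_jB_j=\mathbb E_i\nu_i^2$. Property 2 gives

$$\mathbb E_j\,1[j\in J]\,A_j^2\le\Big(\frac2h+\frac8h\Big)\mathbb E_i\nu_i^2 .$$

Using (10) and Cauchy–Schwarz on $J$, we obtain

$$\mathbb E_j\,\mathcal N_j\le\big(3\theta+\sqrt{180/h}\,\big)\,\mathbb E_i\nu_i^2\le4\theta\,\mathbb E_i\nu_i^2 . \tag{11}$$

Finally, $\pi(u_i)''=2\nu_i^2$. So (8) and (11) give $g_0''\ge\varepsilon\,\mathbb E_i\nu_i^2+2\varepsilon\,\mathbb E_j|\omega_j|^2$. □

THEOREM 5.3. *For every $\eta>0$ there is $\gamma>0$ such that, for infinitely many $N$, there are a program (1), nonnegative objectives $c_v$, and a valid cut $g(x)\le0$ of degree five, convex on $[0,1]^N$, with the following properties.*

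1. *If $x\in P$ and $g(x)\le0$, then $c_v\bullet x\le\eta$ for all $v$.*
2. *Every semidefinite relaxation on which $c_v\bullet x\le1/2$ for all $v$ has size at least $\exp(\gamma N/\log^2N)$.*

*Proof.* Take $q$ from Lemma 4.3 and put $g=g_0+q-3\varepsilon$. This polynomial is convex on the cube and vanishes on $X$.

Let $x\in P$ and $v\in\Sigma^n$. Define $L_i$ as in the last proof, and consider the lists $\iota^{-1}((L_i+v_i)\setminus\{0\})$. If some $a\in v_{C_j}+Z_j$ has $w_j(a)\ge\theta$, then $j$ is $\tau$-hit by these lists, because $a+v_{C_j}$ has at least $h/8\ge\tau$ nonzero coordinates. There are at most $m/h\le\theta m$ such $j$.

If $g(x)\le0$, Lemma 4.2 therefore gives

$$c_v\bullet x\le5\theta+(360\varepsilon)^{1/5}=O(h^{-1/20}).$$

Choose $h$ so that this is at most $\eta$.

With $h$ fixed, $N=\Theta(n)$, $D=\Omega(n)$, and $t$ is constant. Theorem 4.1 applies with $p=\Omega(N/\log^2N)$. □

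In particular, for $\eta\le1/2$, the set $\{x\in P\mid g(x)\le0\}$ has no small semidefinite outer approximation within the factor $1/(2\eta)$ for nonnegative objectives. By raising the degree, we can remove the restriction to the cube.

THEOREM 5.4. *Theorem 5.3 also holds with a polynomial $g$ that is convex on all of $\mathbb R^N$ and whose degree is bounded in terms of $\eta$ alone.*

*Proof.* All constants in this proof depend only on $h$. Write $x_j=(u_{C_j},w_j)$. Let $P_0$ be the polytope of nonnegative vectors $x_j$ satisfying their equations in (3). It is the same for all $j$, and only finitely many polynomials $\phi_j$ are possible.

Given $x\in\mathbb R^N$, define $\bar x\in P$ as follows. Project each $u_i$ onto the simplex. Then project each $w_j$ onto the set of distributions with the resulting marginals. Hoffman's error bound gives $|x_j-\bar x_j|\le C\operatorname{dist}(x_j,P_0)$. Put $\varepsilon_0=\varepsilon/(h+1)$, and choose $\delta>0$ such that

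$$\operatorname{dist}(x_j,P_0)\le\delta\quad\Longrightarrow\quad\nabla^2\phi_j(x_j)+2\varepsilon_0I\succeq\nabla^2\phi_j(\bar x_j).$$

There is a strongly convex polynomial $\Phi\ge0$ that is at most $1/2$ on $P_0$ and at least $2$ at distance $\delta$ or more from $P_0$. To construct it, describe $P_0$ by finitely many inequalities $|l_s|\le1$ with $l_s$ affine. Choose $\mu>0$ such that $\max_s|l_s|\ge1+2\mu$ at distance $\delta$ or more. Then sum a large even power of the functions $l_s/(1+\mu)$, and add a small multiple of $|x_j|^2$.

For a positive integer $l$, we have $\nabla^2(\Phi^l)\succeq l\,\Phi^{l-1}\nabla^2\Phi$. The polynomial $\Phi$ grows at least quadratically, while $\nabla^2\phi_j$ grows at most cubically. For large $l$, therefore, $\nabla^2(\phi_j+\Phi^l)\succeq0$ at distance $\delta$ or more from $P_0$. Also, $\Phi^l\le\varepsilon$ on $P_0$. Define

$$g=g_0+\mathbb E_j\big[\varepsilon_0|x_j|^2+\Phi(x_j)^l\big]-5\varepsilon .$$

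Whether $x_j$ is near $P_0$ or not, the second derivative of $\phi_j+\varepsilon_0|x_j|^2+\Phi^l$ at $x$ is at least $-3000\,\mathcal N_j$, with $\mathcal N_j$ evaluated at $\bar x$. By (11), $g$ is convex on $\mathbb R^N$.

The cut $g\le0$ holds on $X$, and it implies $g_0\le5\varepsilon$. The rest of the proof is that of Theorem 5.3. □

## 6. A convex cut of fixed degree with a polynomial gap

In Section 5, the number of variables is exponential in $h$, which limits the gap. We now keep the scopes of constant size. To compensate, we use so many scopes that list recovery is rare among those containing any given index. Set

$$k=4,\qquad K=12,\qquad m=\lceil n^{9/4}\rceil,\qquad\theta=n^{-1/13},\qquad\varepsilon=\theta^{1/15}.$$

Let $h\in[n,2n)$ be a power of two. Take $\Sigma=F^2$ and $\iota(\lambda)=(\lambda,\lambda^3)$, whose image $H$ is a classical Sidon set. In this section $C$ denotes absolute constants.

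LEMMA 6.1. *For all large $n$ there are scopes and shifts with the following properties.*

1. *Each index lies in at most $24m/n$ scopes, and the scopes are $\lfloor n^{1/12}\rfloor$-expanding.*
2. *For all lists of size at most $2/\theta^2$ and every index $i$, at most $\theta m/n$ of the $j$ with $i\in C_j$ are $5$-hit.*

*Proof.* Choose the scopes and shifts independently and uniformly. The degree bound follows from Chernoff's bound. The bracket in (4) is $O(l^{11/8}n^{-1/8})=O(n^{-1/96})$, which gives expansion.

Fix $i$ and the lists. By (7), the probability that a given $j$ has $i\in C_j$ and is $5$-hit is $O(\theta^{-10}/(nh))$. This is at most $\theta/(6n)$. So property 2 fails for this choice with probability at most $2^{-\theta m/n}\le2^{-n^{61/52}}$. The number of choices is $2^{O(n^{60/52}\log n)}$, and a union bound finishes the proof. □

For $\sigma\in\Sigma$, define the quadratic form

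$$q_\sigma(u_i)=2\,e_2\big(u_i(\rho):\rho\in\sigma+H\big).$$

Two distinct points of $\Sigma$ lie in $\sigma+H$ for at most two values of $\sigma$. Indeed, for $\delta\ne0$ the polynomial $\lambda^3+(\lambda+\delta)^3$ is quadratic in $\lambda$. On the simplex we therefore have

$$0\le q_\sigma\le1,\qquad\sum_\sigma q_\sigma\le2,\qquad q_\sigma''\ge-2|\xi_i|^2. \tag{12}$$

For fixed $j$ and $s\in\Sigma^K$, let $Q_s$ be the vector $(q_{s_i}(u_i))_{i\in C_j}$. Put $\Gamma=(16/\varepsilon)^6$. In (5), take

$$d=4,\qquad\Psi_{j,a}=\Gamma\sum_{z\in Z_j}e_7(Q_{a+z}),\qquad\pi(u_i)=5|u_i|^2+\sum_\sigma q_\sigma(u_i)^2 .$$

Then $g_0$ has degree 16. All the $q_\sigma$ vanish at unit vectors, so $g_0=6\varepsilon$ on $X$.

LEMMA 6.2. *For large $n$, the Hessian of $g_0$ is positive definite at every point of $P$.*

*Proof.* Fix $x\in P$ and a direction. Put

$$\nu_i^2=|\xi_i|^2+\sum_\sigma\big(q_\sigma(u_i)'\big)^2,\qquad B_j=\sum_{i\in C_j}\nu_i^2 .$$

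By (12), $\pi(u_i)''\ge2\nu_i^2$.

Fix $j$ and omit it from $w$, $\omega$ and $\Psi$. Let $E_s=e_2(w(a):a\in s+Z_j)$. We need two facts:

$$\sum_sE_s\le8,\qquad E_s^7\le e_7(Q_s). \tag{13}$$

Two distinct elements $a,\tilde a$ of $s+Z_j$ agree in at most three coordinates. At a coordinate where they differ, there are at most two possibilities for $s_i$. Four coordinates determine $a+s\in Z_j$. So each pair belongs to $s+Z_j$ for at most 16 values of $s$. Since $e_2(w)\le1/2$, the first fact follows.

For the second fact, let $E_{s,i}$ be the part of $E_s$ coming from pairs that agree at $i$. Then $\sum_iE_{s,i}\le3E_s$. By (3), $q_{s_i}(u_i)\ge2(E_s-E_{s,i})$. Hence at most five of the twelve entries of $Q_s$ are smaller than $E_s$, as required.

Separate the terms with $E_s\le\varepsilon/16$ from the others. By (13),

$$\sum_{z\in Z_j}E_{a+z}\le\varepsilon/2+\Psi_a .$$

Together with (6), this gives

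$$\phi_j''\ge-\frac\varepsilon2|\omega|^2+\sum_a\big[4w(a)\omega(a)\Psi_a'+w(a)^2\Psi_a''\big].$$

Put $R_a=\sum_ze_5(Q_{a+z})$. Differentiating $e_7$ and using (12), we get

$$|\Psi_a'|\le C\Gamma R_a\sqrt{B_j},\qquad\Psi_a''\ge-C\Gamma R_aB_j .$$

Any four coordinates determine $z$, so (12) gives $\sum_ze_4(Q_{a+z})\le C$. In particular, $R_a\le C$. The arithmetic–geometric mean inequality now yields

$$\phi_j''\ge-\varepsilon|\omega|^2-\frac{C\Gamma^2}{\varepsilon}\,B_j\sum_aw(a)^2R_a. \tag{14}$$

Define the lists

$$\Lambda_i=\iota^{-1}\{\rho+\sigma\mid u_i(\rho)\ge\theta,\ q_\sigma(u_i)\ge\theta\}.$$

They have size at most $2/\theta^2$. Let $J$ be the set of $5$-hit indices.

Suppose that $j\notin J$ and $w(a)\ge\theta$. Then each $Q_{a+z}$ has at most four entries that are at least $\theta$. Hence $R_a\le C\theta\sum_ze_4(Q_{a+z})\le C\theta$. The elements $a$ with $w(a)<\theta$ contribute at most $C\theta$ to the sum in (14). So for every $j$,

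$$\sum_aw(a)^2R_a\le C\big(\theta+1[j\in J]\big).$$

Lemma 6.1 gives $\mathbb E_j(\theta+1[j\in J])B_j\le25\,\theta\,\mathbb E_i\nu_i^2$. Since $\Gamma^2\theta/\varepsilon=O(\varepsilon^2)$, we conclude that

$$g_0''\ge\varepsilon\,\mathbb E_j|\omega_j|^2+(2\varepsilon-C\varepsilon^2)\,\mathbb E_i\nu_i^2 .$$

For large $n$ this is positive in every nonzero direction. □

THEOREM 6.3. *There is an absolute constant $\gamma>0$ such that, for infinitely many $N$, there are a program (1), nonnegative objectives $c_v$, and a valid cut $g(x)\le0$ of degree 16, convex on $[0,1]^N$, with the following properties.*

1. *If $x\in P$ and $g(x)\le0$, then $c_v\bullet x\le N^{-\gamma}$ for all $v$.*
2. *Every semidefinite relaxation on which $c_v\bullet x\le1/2$ for all $v$ has size at least $\exp(N^\gamma)$.*

*Proof.* Take $q$ from Lemma 4.3 and put $g=g_0+q-6\varepsilon$.

Let $x\in P$ and $v\in\Sigma^n$. If some $a\in v_{C_j}+Z_j$ has $w_j(a)\ge\theta$, then $j$ is $5$-hit by the lists $\iota^{-1}\{\rho+v_i\mid u_i(\rho)\ge\theta\}$. By Lemma 6.1 there are at most $\theta m$ such $j$. If $g(x)\le0$, Lemma 4.2 gives

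$$c_v\bullet x\le4\theta+(144\varepsilon)^{1/4}=O(n^{-1/780}).$$

Theorem 4.1 applies with $t=\Theta(1/\log n)$ and $p=\Omega(n^{1/12}/\log^5n)$. Finally, $N=nh^2+mh^{24}\le n^{27}$ for large $n$. □

## 7. Conclusions

Convex polynomial cuts were proposed as a way to pass on the strength of semidefinite relaxations. They can be much stronger than those relaxations. For cuts that are convex on the cube, and relaxations that do not depend on the objective, the advantage is an arbitrarily large factor in degree five and a polynomial factor in degree 16. By Proposition 2.2, cubic cuts have no such advantage. Neither do cuts of fixed degree whose Hessians have positive semidefinite coefficients.

Three questions remain. We do not know whether a convex quartic cut can require a superpolynomial semidefinite representation. We also do not know whether a fixed degree allows an unbounded gap when convexity is required on all of $\mathbb R^N$. Finally, although our polynomials are easy to write down from the program, their convexity rests on a union bound, and deciding convexity is NP-hard in general [1]. A cut generation procedure that reaches this strength would need some other way to certify it.
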